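# Single-Timescale Variational Transport: Global Convergence at Every Learning-Rate Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational transport methods minimize a functional of a probability distribution by moving particles down the gradient of a critic, which is trained on a variational representation of the functional. Their convergence theory re-solves the critic's problem at every step, whereas in practice the particles and the critic are trained simultaneously. We prove global convergence of simultaneous training, in the continuous-time mean-field limit, when the critic follows its natural gradient.

For the Kullback-Leibler divergence plus the expectation of a possibly nonsmooth convex regularizer, the errors of both players decay along classical solutions at the rate $\min\{2\mu,\gamma/2\}$. Here $\mu$ is the log-Sobolev constant of the minimizer and $\gamma>0$ is an arbitrary ratio of learning rates. For $\gamma\ge4\mu$ this is the rate obtained with an exact critic. With an arbitrarily small gradient penalty, we construct global weak solutions in every dimension, with an arbitrarily small loss in the rate. For the Jensen-Shannon divergence, we prove convergence for every $\gamma$ and every positive continuous data density. Finally, we show that ordinary gradient ascent of the critic can cycle.

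**Keywords:** distributional optimization · variational transport · descent-ascent dynamics · natural gradient

## 1 Introduction

Bayesian inference and generative modeling can both be viewed as minimizing a divergence $F(q)$ between a distribution $q$ and a target $\pi$. To favor sparse or locally constant samples, Nguyen and Sakurai [16] study
$$\min_q\ \{G(q):=F(q)+\alpha\,\mathbb E_q[g]\},\tag{1}$$
where $g$ is convex and possibly nonsmooth, and $F(q)=\sup_h\{\mathbb E_q[h]-F^*(h)\}$. Their method, MYVT, replaces $g$ by its Moreau-Yosida envelope $g^\lambda$. It minimizes the resulting objective $G^\lambda$ by seeking a saddle point of
$$\mathcal L(q,h)=\mathbb E_q[h+\alpha g^\lambda]-F^*(h).\tag{2}$$
The particles descend $h+\alpha g^\lambda$, and the *critic* $h$ ascends $\mathcal L$.

Their Theorem 3 gives the rate $e^{-2\mu t}$ for geodesically $\mu$-strongly convex $F$, provided that $h$ maximizes (2) at every instant. Their experiments take one or two critic steps per iteration. We ask whether convergence survives when the critic learns at a finite speed.

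There are two obstacles. First, $\mathcal L$ is linear in $q$ with respect to mixtures, but particles move by transport. In that geometry $\mathcal L(\cdot,h)$ is convex only if $h+\alpha g^\lambda$ is convex. Second, no finite learning-rate ratio separates the two timescales. With an exact critic, fine spatial scales of $q$ relax arbitrarily fast, so a critic of finite speed cannot keep up with all of them.

**Contributions.** Under natural-gradient ascent at relative speed $\gamma$, the measure $p=\nabla F^*(h)$ is an exponential moving average of the particle distribution. When $F$ is the Kullback-Leibler (KL) divergence and $\nu$ minimizes $G^\lambda$, we prove the identity
$$\frac{d}{dt}\Big[KL(q,\nu)+KL(q,p)+\frac1\gamma FI(p,\nu)\Big]=-FI(p,\nu)-\gamma\,\chi^2(q,p),\tag{3}$$
where $FI$ is the relative Fisher information. It holds for every target and every $\gamma>0$. Our results are as follows.

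- For the regularized KL problem, both players converge exponentially under a log-Sobolev inequality (Theorem 1). Geodesic convexity is not needed. In the strongly convex setting of [16], the rate depends on neither the dimension nor $\lambda$, and $\lambda=0$ is allowed.
- For a class of divergences that includes the original and non-saturating GAN objectives, the particle distribution converges with no convexity or isoperimetry assumption on the data (Theorem 2).
- If the critic's weights follow their ordinary gradient, as in [16], convergence can fail for a Gaussian target, even when the critic class contains the exact critic (Theorem 3).

Like the convergence theorem of [16], Theorems 1 and 2 concern the continuous-time flow with exact expectations and an unrestricted critic.

## 2 Related Works

Variational transport [10] solves the critic's problem, up to a statistical error, before each particle update. Huang and Zhang [8] prove convergence of the Jensen-Shannon (JS) flow with an exact discriminator. For simultaneous GAN training, the results of [12, 15] are local.

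For descent-ascent between two populations of particles, global convergence is known under timescale separation [11] or strong convexity-concavity of the payoff [3, 5]. Wang and Chizat [23] asked whether these conditions can be dropped. Equilibria are locally stable [19, 24], but Mourrat and Pillaud-Vivien [14] found oscillating solutions. Even in finite dimensions, two-sided Polyak-Łojasiewicz inequalities do not suffice [13]. To our knowledge, no global result for arbitrary learning-rate ratios was available for the game (2) with transported particles.

Several ingredients come from earlier work. Natural gradients go back to Amari [1], and moving averages are standard in nested stochastic optimization [6]. Our gradient penalty is that of Roth et al. [18], shifted by the regularizer. The cancellation between the entropy of a population and the gradient energy of a signal repelling it is known in chemorepulsion [4], including with logarithmic sensitivity [9]. Identity (10) below is a weighted form of it. In those models the particles diffuse, which dissipates their entropy directly. Our particles do not diffuse. We recover the missing dissipation by adding cross terms, in the spirit of hypocoercivity [21]. The main observation is that the critic's optimality gap is the right cross term.

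## 3 Preliminaries

The domain $\mathcal X$ is either $\mathbb R^d$ or a compact convex body with smooth boundary. The target $\pi$ has a positive continuous density on $\mathcal X$.

### 3.1 Moreau-Yosida envelopes

Let $g:\mathbb R^d\to[0,\infty)$ be convex. For $\lambda>0$ set
$$g^\lambda(x)=\min_y\{g(y)+|x-y|^2/(2\lambda)\},$$
and let $g^0=g$. The function $g^\lambda$ is convex. If $g$ is Lipschitz, then $|\nabla g^\lambda|\le\|g\|_{\rm Lip}$ and $0\le g-g^\lambda\le\lambda\|g\|_{\rm Lip}^2/2$.

### 3.2 Divergences and their variational representations

Let $F(q)=\int f(dq/d\pi)\,d\pi$, where $f$ is smooth on $(0,\infty)$, $f''>0$ and $f(1)=f'(1)=0$. We may take $F^*(h)=\mathbb E_\pi[f^*(h)]$, with critics valued in the range of $f'$ [17]. Each critic determines the measure $p=(f^*)'(h)\,\pi$.

**Definition 1 (Admissible divergence).** Put $a=1/f''$. We call $f$ admissible if, for all $s>0$,
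$$a'(s)\ge1\qquad\text{and}\qquad b(s):=2-\frac{s\,a'(s)}{a(s)}>0.$$

Examples are KL, with $a=s$; JS, with $a=2s(1+s)$; and the divergence associated with the non-saturating generator loss of [7], with $f'(s)=\log\frac{1+s}2$ and $a=1+s$. Admissibility implies $a(s)\ge s$, and hence $f(s)\le s\log s-s+1$.

For KL, we have $F^*(h)=\mathbb E_\pi[e^h-1]$. Optimizing over additive constants in $h$ gives the representation with $\log\mathbb E_\pi[e^h]$ used in [16].

### 3.3 Functional inequalities

For a probability measure $\nu=e^{-U}dx$, write $\operatorname{div}_\nu v=e^U\operatorname{div}(e^{-U}v)$ and $L=\operatorname{div}_\nu\nabla$. The log-Sobolev inequality LSI($\mu$) states that
$$\operatorname{Ent}_\nu(\zeta^2)\le\frac2\mu\int|\nabla\zeta|^2d\nu .$$
We call $U$ $\kappa$-convex if $U-\kappa|x|^2/2$ is convex. Negative $\kappa$ is allowed.

We use these standard facts on a compact convex body with smooth boundary [2, 22].

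- **(P1)** If $U$ is $\mu$-convex with $\mu>0$, then LSI($\mu$) holds. Adding a bounded function $V$ to $U$ changes a log-Sobolev constant by a factor of at most $e^{\operatorname{osc}V}$.
- **(P2)** If $U\in C^{1,1}$ is $\kappa$-convex and $\zeta$ satisfies the Neumann condition, then $\int(\|\nabla^2\zeta\|_{HS}^2+\kappa|\nabla\zeta|^2)\,d\nu\le\int(L\zeta)^2d\nu$.
- **(P3)** If $U$ is smooth and $\kappa$-convex, the Neumann semigroup $P_s=e^{sL}$ satisfies $|\nabla P_s\zeta|\le e^{-\kappa s}P_s|\nabla\zeta|$.

**Definition 2 (Condition LS).** For $\mu>0$ and $\kappa\le\mu$, the measure $\nu$ satisfies LS($\mu,\kappa$) if $U$ is $\kappa$-convex and $\nu$, conditioned on any sufficiently large centered ball, satisfies LSI($\mu$).

For compact $\mathcal X$, the second requirement is just LSI($\mu$).

## 4 Single-Timescale Variational Transport

### 4.1 The natural-gradient flow

The natural gradient preconditions the critic's gradient by the Hessian of $F^*$. We also allow the gradient penalty
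$$R(h)=\mathbb E_\pi\big[(f^*)''(h)\,|\nabla h+\alpha\nabla g^\lambda|^2\big].$$
For $\gamma>0$ and $0\le\varepsilon<2$, the flow is
$$\partial_tq=\operatorname{div}\big(q\nabla(h+\alpha g^\lambda)\big),\qquad (f^*)''(h)\,\partial_th=\frac{\delta}{\delta h}\Big(\gamma\mathcal L-\frac\varepsilon2R\Big),\tag{4}$$
where the variation is taken in $L^2(\pi)$. For $\varepsilon=0$, the second equation is $\partial_tp=\gamma(q-p)$.

We treat two cases. In each, $\nu=e^{-U}dx$ is the minimizer of $G^\lambda$.

- **Case KL.** $F$ is the KL divergence, $\alpha,\lambda\ge0$, and $\nu\propto e^{-\alpha g^\lambda}\pi$.
- **Case GAN.** $f$ is admissible, $\alpha=0$, and $\nu=\pi$.

Define
$$\rho=\frac{dq}{d\nu},\quad\sigma=\frac{dp}{d\nu},\quad u=f'(\sigma),\quad z=\int_0^\sigma\frac{ds}{\sqrt{a(s)}},\quad w=\frac{\rho-\sigma}{\sqrt{a(\sigma)}}.$$
In both cases $u=h+\alpha g^\lambda-G^\lambda(\nu)$ and $(f^*)''(h)\pi=a(\sigma)\nu$. Moreover,
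$$R=\int|\nabla z|^2d\nu,\qquad \mathcal L-G^\lambda(\nu)=\int(u\rho-f^*(u))\,d\nu.$$
Since $dz=\sqrt a\,du$, the flow (4) becomes
$$\partial_t\rho=\operatorname{div}_\nu(\rho\nabla u),\qquad\partial_tz=\gamma w+\varepsilon Lz.\tag{5}$$

**Definition 3 (Solutions).** For compact $\mathcal X$ and $U\in C^{1,1}$, a *classical solution* is a positive $C^2$ pair $(\rho,\sigma)$ solving (5), with the Neumann condition for $z$.

A *global weak solution*, on either type of domain, consists of a weakly continuous curve of probability measures $q_t=\rho_t\nu$ and a function $\sigma>0$, attaining the initial data. On bounded time intervals we require $z\in L^\infty_tH^1(\nu)$ and $\partial_tz,\ w,\ \sqrt\rho\,\nabla u\in L^2(dt\,d\nu)$. For all $\zeta\in C_c^\infty(\mathbb R^d)$ we require, as distributions in time,
$$\frac d{dt}\int\zeta\,dq_t=-\int\nabla\zeta\cdot\nabla u\,dq_t,\qquad\frac d{dt}\int\zeta z\,d\nu=\int(\gamma\zeta w-\varepsilon\nabla\zeta\cdot\nabla z)\,d\nu.$$

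We always assume that $q_0$ and $p_0$ are probability measures and that
$$KL(q_0,\nu)<\infty,\qquad z_0\in H^1(\nu),\qquad\inf\sigma_0>0.$$
For Lipschitz $g$, the untrained critic $h_0=0$ meets these requirements.

With $\theta=1-\varepsilon/2$, our Lyapunov function is
$$\mathcal E=2KL(q,\nu)-\big[\mathcal L(q,h)-G^\lambda(\nu)\big]+\frac\theta\gamma R(h).\tag{6}$$
We write $\mathcal E_0$ for its initial value. In Case KL with $\varepsilon=0$, it is the bracket in (3).

### 4.2 Exponential convergence for the regularized KL problem

**Theorem 1.** *In Case KL, let $\gamma>0$ and suppose that $\nu$ satisfies LS($\mu,\kappa$). Let $\varepsilon\ge0$ be such that*
$$c:=\min\{2\mu-\varepsilon(3\mu-2\kappa),\ \gamma/2\}>0.$$
*Every classical solution satisfies, throughout its interval of existence,*
$$\big[G^\lambda(q_t)-G^\lambda(\nu)\big]+\big[G^\lambda(q_t)-\mathcal L(q_t,h_t)\big]\le e^{-ct}\,\mathcal E_0.\tag{7}$$
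*If $\varepsilon>0$, there is a global weak solution satisfying (7) for all $t\ge0$.*

The proof is given in Appendix A.3. The two brackets are the nonnegative optimality gaps of the particles and of the critic. For $\varepsilon=0$ the rate is $\min\{2\mu,\gamma/2\}$, and $\kappa$ plays no role. The penalty is needed only to construct global solutions.

Suppose that $\pi$ is $\mu$-strongly log-concave, as in the setting of [16]. By (P1), LS($\mu,\mu$) holds for all $\alpha$ and $\lambda$. For Lipschitz $g$ and $h_0=0$, Theorem 1 and Section 3.1 give
$$G(q_t)-\min G\le e^{-\min\{(2-\varepsilon)\mu,\,\gamma/2\}t}\Big(2G(q_0)+\frac{\alpha^2\|g\|_{\rm Lip}^2}{\gamma}\Big)+\frac{\alpha\lambda}2\|g\|_{\rm Lip}^2 .$$
The theorem also covers multimodal targets obtained by adding to $-\log\pi$ a bounded function with bounded Hessian.

To assess the rate, linearize (5) with $\varepsilon=0$ at equilibrium. The amplitude $r$ of an eigenfunction of $-L$ with eigenvalue $\ell$ satisfies
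$$\ddot r+\gamma\dot r+\gamma\ell r=0.\tag{8}$$
For Gaussian $\nu$ we may take $\ell=\mu$. Quadratic errors then decay at the rate
$$\gamma-\operatorname{Re}\sqrt{\gamma^2-4\gamma\mu}\ \le\ \min\{4\mu,\gamma\}=2c.$$
Thus the global rate is within a factor of two of the linearized rate, for every $\gamma$. Equation (8) also shows that all modes with $\ell>\gamma/4$ oscillate, however large $\gamma$ is.

### 4.3 Convergence for the Jensen-Shannon divergence

The next result assumes no functional inequality.

**Theorem 2.** *Assume Case GAN or Case KL, and let $\gamma>0$. For every $0<\varepsilon<2$ there is a global weak solution such that:*

1. *$KL(q_t,\nu)\le\mathcal E_0$ for all $t\ge 0$;*
2. *for each $r>0$, the set $\{t:\|q_t-\nu\|_{TV}>r\}$ has finite Lebesgue measure;*
3. *$q_t\to\nu$ weakly as $t\to\infty$.*

*The same conclusions hold for every global classical solution with $0\le\varepsilon<2$.*

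The proof is given in Appendix A.4.

We exclude JS with $\alpha>0$, for which the minimizer need not have a density. Indeed, if $\min g=0$, the first-order condition forces the density of a minimizer of (1) to be $dq/d\pi=(e^{2\alpha g+\beta}-1)^{-1}$ with $\beta\ge0$. For the $\ell_1$ norm on $\mathbb R^d$, $d\ge2$, and large $\alpha$, all these functions have mass less than one.

### 4.4 Ordinary gradient ascent can cycle

Now take $g=0$ and $F^*(h)=\log\mathbb E_\pi[e^h]$. For a basis $E_1,\dots,E_{10}$ of the symmetric $4\times4$ matrices, let
$$h_W(x)=\tfrac12\sum_iW_i\,x^\top E_ix.$$
This class contains an exact critic whenever $q$ and $\pi$ are centered Gaussians.

**Theorem 3.** *For every $\gamma>0$ there are a basis $(E_i)$ and a centered Gaussian $\pi$ on $\mathbb R^4$, with covariance as close to the identity as desired, such that*
$$\partial_tq=\operatorname{div}(q\nabla h_W),\qquad\dot W=\gamma\nabla_W\mathcal L(q,h_W)$$
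*has a periodic solution on which $KL(q_t,\pi)$ is a positive constant.*

*If instead $\dot W=\gamma[\nabla_W^2F^*(h_W)]^{-1}\nabla_W\mathcal L$, then $q_t\to\pi$ from every nondegenerate centered Gaussian $q_0$ and every $W_0$ with $F^*(h_{W_0})<\infty$.*

The proof is given in Appendix A.5. So strong geodesic convexity and the convex-concave structure of (2) do not by themselves give convergence. The geometry of the critic's update matters.

### 4.5 Practical implementation

A discretization of (4) needs only samples from $\pi$ and the proximal map of $g$. It keeps the particle step of MYVT, with step size $\eta$, and replaces the critic step by
$$W\leftarrow W+\eta\,\widehat M^{-1}\nabla_W\Big(\gamma\widehat{\mathcal L}-\frac\varepsilon2\widehat R\Big),\qquad\widehat M=\widehat{\mathbb E}_\pi\big[(f^*)''(h_W)\nabla_Wh_W\nabla_Wh_W^\top\big].$$
Hats denote sample averages. The unknown $\nu$ appears only in the analysis. We prove no error bound for this discretization.

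## 5 Conclusion

A critic that follows its natural gradient does not have to be faster than the particles. The regularized KL flow converges exponentially at every learning-rate ratio, and a ratio of order $\mu$ recovers the exact-critic rate. The JS flow also converges at every ratio.

We have not proved uniqueness of weak solutions or global existence without the penalty. These questions remain open, as do error bounds for finite critic classes and the regularized JS problem.

## A Appendix

### A.1 Dissipation estimates

We treat classical solutions and their approximations together. Work on a compact convex body with smooth boundary, with all integrals taken against $\nu$. For $\delta\ge0$, put $P=P_\delta$, $\tau=\sqrt\delta$ and $\tilde\rho=P\rho$. Consider
$$\partial_t\rho=\tau L\rho+\operatorname{div}_\nu(\rho\nabla Pu),\qquad\partial_tz=\gamma w+\varepsilon Lz,\qquad w=\frac{\tilde\rho-\sigma}{\sqrt a}.\tag{9}$$
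We impose the Neumann condition on $z$, and also on $\rho$ if $\delta>0$. The functions $a,a',b$ are evaluated at $\sigma$. For $\delta=0$, this is (5).

Set
$$\begin{aligned}
&H=\int\rho\log\rho,&&\tilde H=\int\tilde\rho\log\tilde\rho,&&\Lambda=\int(u\tilde\rho-f^*(u)),\\
&I=\int|\nabla\rho|^2/\rho,&&N=\int w^2,&&Q=\int(Lz)^2,\\
&J=\int\rho|\nabla Pu|^2,&&\tilde J=\int\tilde\rho|\nabla u|^2,&&D=\int\Big(b+\frac{(a'-1)\tilde\rho}{a}\Big)|\nabla z|^2 .
\end{aligned}$$
Admissibility gives $D\ge0$. Since $P$ is self-adjoint and commutes with $L$,
$$Y:=\int\nabla\tilde\rho\cdot\nabla u=\int\nabla\rho\cdot\nabla Pu.$$
Let $\mathcal E=2H-\Lambda+\theta R/\gamma$, which agrees with (6) for $\delta=0$. The inequalities of Fenchel and Jensen give $\Lambda\le\int f(\tilde\rho)\le\tilde H\le H$. Hence $\mathcal E\ge H\ge0$.

**Lemma 4.** *Along a positive classical solution of (9) with $\int\rho_0=1$ and $\int\sigma_0\le1$, we have $\int\sigma_t\le1$ and*
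$$\frac d{dt}\Big(2H+\frac R\gamma\Big)=-2\tau I-D-\tilde J-\frac{2\varepsilon}\gamma Q,\tag{10}$$
$$\dot{\mathcal E}=-D-\gamma N-\frac{2\varepsilon\theta}\gamma Q-2\tau I+\tau Y+J-\tilde J.\tag{11}$$

*Proof.* We have $\nabla z=\nabla\sigma/\sqrt a=\sqrt a\,\nabla u$, and likewise for time derivatives. The mass $m=\int\sigma$ satisfies
$$\dot m=\gamma(1-m)-\frac\varepsilon2\int a'|\nabla z|^2,$$
so $m\le1$.

Put $X=\int\nabla w\cdot\nabla z=-\int wLz$. Integration by parts and $(f^*)'(u)=\sigma$ give
$$\dot H=-\tau I-Y,\qquad\dot R=2\gamma X-2\varepsilon Q,$$
$$\dot\Lambda=\int Pu\,\partial_t\rho+\int w\,\partial_tz=-\tau Y-J+\gamma N-\varepsilon X.$$
Differentiating $\tilde\rho=\sigma+\sqrt a\,w$ in space yields
$$\nabla\tilde\rho\cdot\nabla u=\nabla w\cdot\nabla z+\Big(1+\frac{a'(\tilde\rho-\sigma)}{2a}\Big)|\nabla z|^2.$$
Since $\tilde J=\int\tilde\rho|\nabla z|^2/a$, this integrates to $2Y=2X+D+\tilde J$. On substituting, the terms in $X$ cancel in both (10) and (11). For (11) we use $2\theta+\varepsilon=2$. ∎

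In Case KL, we have $D=R=FI(p,\nu)$. If also $\delta=\varepsilon=0$, then $H-\Lambda=KL(q,p)$ and $N=\chi^2(q,p)$, so (11) is (3).

Define the error term
$$\mathrm{err}=\tau|Y|+(J-\tilde J)_++\gamma(H-\tilde H),$$
which vanishes for $\delta=0$.

**Lemma 5.** *In the setting of Lemma 4, assume Case KL and LS($\mu,\kappa$), and let $c>0$ be as in Theorem 1. With $S=\int\sigma\log\sigma$,*
$$2H(t)-\Lambda(t)\le e^{-ct}\Big(\mathcal E(0)-\frac c\gamma S(0)\Big)+\int_0^t\mathrm{err}\,ds.\tag{12}$$

*Proof.* Let $\mathcal E_c=\mathcal E-cS/\gamma$. Here $u=\log\sigma$ and $z=2\sqrt\sigma$. Since $m\le1$, the log-Sobolev inequality gives
$$S\le\operatorname{Ent}_\nu(\sigma)\le R/(2\mu).$$
Also $c\le2\theta\mu$, because $\kappa\le\mu$. Thus $\mathcal E_c\ge2H-\Lambda$, and it suffices to prove $\dot{\mathcal E}_c+c\mathcal E_c\le\mathrm{err}$.

From $\partial_t\sigma=\gamma(\tilde\rho-\sigma)+\varepsilon\sqrt\sigma\,Lz$ and $\Lambda=\int u\tilde\rho+1-m$, we obtain
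$$\dot S=\gamma(\Lambda-S)-\frac\varepsilon2\int(3+u)|\nabla z|^2.$$
Combine this with (11), using $D=R$ and $2c\le\gamma$:
$$\begin{aligned}\dot{\mathcal E}_c+c\mathcal E_c\le{}&\mathrm{err}+\big[2c(\tilde H-\Lambda)-\gamma N\big]-\Big(1-\frac c\gamma\Big)(R-cS)\\&+\frac\varepsilon\gamma\Big[cR+\frac c2\int u|\nabla z|^2-2\theta Q\Big].\end{aligned}\tag{13}$$

The first square bracket is nonpositive, since $\log s\le s-1$ gives
$$\tilde H-\Lambda=\int\Big(\tilde\rho\log\frac{\tilde\rho}\sigma-\tilde\rho+\sigma\Big)\le\int\frac{(\tilde\rho-\sigma)^2}\sigma=N.\tag{14}$$

Next, $1-c/\gamma\ge c/\gamma$ and $c\le2\mu$. Therefore
$$\Big(1-\frac c\gamma\Big)(R-cS)\ge\frac c\gamma\Big(1-\frac c{2\mu}\Big)R.$$

Finally, $\int e^u\le1$. The entropy inequality, LSI($\mu$) applied to $|\nabla z|$, and (P2) give
$$\int u|\nabla z|^2\le\operatorname{Ent}_\nu(|\nabla z|^2)\le\frac2\mu\int\|\nabla^2z\|_{HS}^2\le\frac2\mu(Q-\kappa R).$$
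As $c\le2\theta\mu$, the last square bracket in (13) is at most $c(1-\kappa/\mu)R$. Altogether,
$$\dot{\mathcal E}_c+c\mathcal E_c\le\mathrm{err}-\frac c{2\gamma\mu}\big[2\mu-c-2\varepsilon(\mu-\kappa)\big]R\le\mathrm{err}.\qquad∎$$

### A.2 Construction of global weak solutions

Fix $0<\varepsilon<2$, in either case. We pass to subsequences without relabeling them.

**Step 1: approximating the data.** Let $\Omega_n=\mathcal X$ if $\mathcal X$ is compact, and otherwise let $\Omega_n$ be the centered closed ball of radius $n$. Choose probability measures $\nu_n=e^{-U_n}dx$ on $\Omega_n$, with $U_n$ smooth and $\sup_{\Omega_n}|U_n-U|\to0$.

Under LS($\mu,\kappa$), we take $U_n$ to be $\kappa$-convex. By (P1), $\nu_n$ then satisfies LS($\mu_n,\min\{\kappa,\mu_n\}$) with $\mu_n\to\mu$. The corresponding rates $c_n$ tend to $c$.

Restrict $\rho_0$ and $z_0$ to $\Omega_n$, and apply the Neumann semigroup of $\nu_n$ for a sufficiently short time. Then multiply by constants tending to one so that $\int\rho_0^n\,d\nu_n=1$ and $\int\sigma_0^n\,d\nu_n\le1$. This is possible because $\sigma$ is a convex function of $z$ that vanishes at zero, so the semigroup does not increase its mass. The semigroup also does not increase $H$ or $R$.

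We obtain smooth positive data satisfying the Neumann condition and converging a.e. to $(\rho_0,\sigma_0)$, with
$$\inf_n\inf\sigma_0^n=:s_*>0,\qquad\limsup_n H^n(0)\le H(0),\qquad\limsup_n R^n(0)\le R(0).$$
By the lemmas of Fatou and Scheffé, $\sigma^n_0\nu_n\to p_0$ in total variation. The map $s\mapsto f^*(f'(s))$ is 1-Lipschitz, and $u_0^n$ is uniformly bounded below. So Fatou's lemma gives $\liminf\Lambda^n(0)\ge\Lambda(0)$, with $\Lambda^n$ evaluated at $\delta=0$. Jensen's inequality gives $S^n(0)\ge m^n_0\log m^n_0\to0$. Hence
$$\limsup_n\mathcal E^n(0)\le\mathcal E_0,\qquad\liminf_n S^n(0)\ge0.\tag{15}$$

**Step 2: solving (9).** Fix $n$, $\delta>0$ and $T<\infty$. Let $\bar\rho$ be an $L^1$-continuous curve of probability densities. Then $P\bar\rho$ is bounded in every $C^k$, independently of $\bar\rho$.

With $\tilde\rho=P\bar\rho$, the equation for $z$ is a semilinear heat equation. Comparison with spatially constant functions gives
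$$s_*e^{-\gamma t}\le\sigma\le\max\{\sup\sigma_0^n,\ \sup P\bar\rho\}.\tag{16}$$
It is therefore solvable on $[0,T]$, and $Pu$ is bounded in every $C^k$. The equation for $\rho$ is now linear and uniformly parabolic. Its solution is a positive probability density, bounded in $C^1$.

For two inputs, Duhamel's formula and Gronwall's inequality give
$$\|z-z'\|_\infty(t)\le C\int_0^t\|\bar\rho-\bar\rho'\|_1\,ds,\qquad\|\rho-\rho'\|_1(t)\le C\int_0^t\|z-z'\|_\infty\,ds.$$
Some iterate of $\bar\rho\mapsto\rho$ is thus a contraction. Its fixed point solves (9) and is smooth for $t>0$ by parabolic regularity. Since $T$ is arbitrary, the solution is global.

**Step 3: uniform bounds.** By (10),
$$\sup_t(H+R)+\int_0^\infty(\tau I+\tilde J+D+Q)\,dt\le C,$$
with $C$ independent of $n$ and $\delta$. Choose $k_n\ge0$ such that $U_n$ is $(-k_n)$-convex. By (P3) and Cauchy-Schwarz,
$$J\le e^{2k_n\delta}\tilde J,\qquad H-\tilde H=\int_0^\delta I(P_s\rho)\,ds\le\delta e^{2k_n\delta}I,\qquad|Y|\le\sqrt{IJ}.$$
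Since $\delta=\tau^2$, it follows that $\int_0^\infty\mathrm{err}\,dt\to0$ as $\delta\to0$ with $n$ fixed.

Now (11) and $\mathcal E\ge0$ bound $\int N\,dt$. Also $z\le2\sqrt\sigma$. For $\delta$ small enough, depending on $n$, we conclude that
$$\sup_t\big(H+\|z\|_{H^1(\nu_n)}^2\big)+\int_0^\infty\big(J+N+D+Q+\|\partial_tz\|_{L^2(\nu_n)}^2\big)dt\le C,\tag{17}$$
again with $C$ independent of $n$ and $\delta$.

**Step 4: compactness of the critic.** Take a sequence $z_j$ of these solutions, with $n$ either fixed or tending to infinity. Write $\nu_j$ and $L_j$ for their measures and operators. By (17) and the Aubin-Lions-Simon theorem [20], a subsequence converges to some $z$ in $C([0,T];L^2_{\rm loc})$ and weakly in $L^2(0,T;H^1_{\rm loc})$, for every $T$.

Put $\xi_j=z_j-z$. For $0\le\chi\in C_c^\infty(\mathbb R^d)$, integration by parts gives
$$\iint\chi|\nabla\xi_j|^2d\nu_jdt=-\iint\big(\chi\xi_jL_jz_j+\xi_j\nabla\chi\cdot\nabla z_j+\chi\nabla z\cdot\nabla\xi_j\big)d\nu_jdt\to0.$$
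The first term uses the bound on $Q$, which is where we need $\varepsilon>0$. Thus $z_j\to z$ strongly in $L^2(0,T;H^1_{\rm loc})$. On a fixed compact domain this convergence holds up to the boundary. The same is true of $u_j$, because $du/dz=a^{-1/2}$ is continuous and is bounded on $[0,T]$ by (16).

For fixed $n$, the operators $P_\delta$ are contractions on $H^1(\nu_n)$ that converge strongly to the identity. Together with the compactness just proved, this gives $\nabla(Pu-u)\to0$ in $L^2((0,n)\times\Omega_n)$ as $\delta\to0$.

Choose $\delta_n\le1/n$ so that (17) holds and each of the following is at most $1/n$:

- $\|\nabla(Pu-u)\|_{L^2((0,n)\times\Omega_n)}$;
- $\int_0^\infty\mathrm{err}\,dt$;
- the difference between $\Lambda^n(0)$ and its value at $\delta=0$;
- $\sup\{\|P\zeta-\zeta\|_\infty:\|\zeta\|_{\rm Lip}\le1\}$.

The last quantity tends to zero with $\delta$ by the Feller property and Arzelà-Ascoli. Index the resulting solutions by $n$. Along a subsequence, $z_n\to z$, $\nabla z_n\to\nabla z$ and $v_n:=\nabla Pu_n\to\nabla u$ almost everywhere.

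**Step 5: passing to the limit.** Let $q^n=\rho_n\nu_n$ and $\tilde q^n=\tilde\rho_n\nu_n$. For a test function $\zeta$,
$$\Big|\frac d{dt}\int\zeta\,dq^n+\int\nabla\zeta\cdot v_n\,dq^n\Big|\le\tau_n\sqrt I\,\|\nabla\zeta\|_\infty .$$
The right side tends to zero in $L^2(dt)$. With the bound on $J$, this gives equicontinuity in time. The entropy bound gives tightness and uniform integrability. Therefore the densities of $q^n$ converge weakly in $L^1$, at each time and in space-time, to those of a weakly continuous curve $q=\rho\nu$. By the choice of $\delta_n$ and $\tilde H\le H$, the densities of $\tilde q^n$ have the same limit.

By Egorov's theorem, a weakly convergent sequence in $L^1$ can be multiplied by a uniformly bounded, a.e. convergent sequence, and the products converge weakly to the product of the limits. Apply this to $q^n$ and the truncation of $v_n$ at length $M$. The discarded flux has mass at most $M^{-1}\int J\,dt\le C/M$. Letting $M\to\infty$ gives
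$$q^nv_n\rightharpoonup q\nabla u,\qquad\int_0^\infty\!\!\int|\nabla u|^2dq_t\,dt\le C.$$

The same product rule gives $\tilde\rho_n/\sqrt{a(\sigma_n)}\rightharpoonup\rho/\sqrt{a(\sigma)}$ locally. The functions $\sigma_n/\sqrt{a(\sigma_n)}\le\sqrt{\sigma_n}$ are bounded in $L^2$ and converge a.e. Hence the weak $L^2$ limit of $w_n$ is $(\rho-\sigma)/\sqrt{a(\sigma)}$.

Both equations in Definition 3 now pass to the limit, and we obtain a global weak solution. By (11), (15), (17) and lower semicontinuity, it satisfies
$$KL(q_t,\nu)\le\mathcal E_0,\qquad\int\sigma_t\,d\nu\le1,\qquad\int_0^\infty\!\!\int\big(b|\nabla z|^2+w^2+\rho|\nabla u|^2\big)d\nu\,dt<\infty.\tag{18}$$

### A.3 Proof of Theorem 1

The left side of (7) equals $2H-\Lambda$. For a classical solution, apply Lemma 5 with $\delta=0$, noting that $S(0)=KL(p_0,\nu)\ge0$.

For $\varepsilon>0$, apply Lemma 5 to the approximations of Appendix A.2. By (15), the right side of (12) has upper limit at most $e^{-ct}\mathcal E_0$. By the equality in (14) and $H\ge\tilde H$, its left side is at least
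$$KL(q^n_t,\nu_n)+\int\Big(\tilde\rho_n\log\frac{\tilde\rho_n}{\sigma_n}-\tilde\rho_n+\sigma_n\Big)d\nu_n.$$
At each time, $\rho_n$ and $\tilde\rho_n$ converge weakly to $\rho$, and $\sigma_n=z_n^2/4$ converges to $\sigma$ in $L^1_{\rm loc}$. The displayed integrand is nonnegative and jointly convex. Both terms are therefore lower semicontinuous, and (7) follows. ∎

### A.4 Proof of Theorem 2

The bounds (18) hold for the weak solution of Appendix A.2. By Lemma 4, they also hold for every global classical solution. This proves assertion 1.

Let $\Phi(t)=\int(b|\nabla z|^2+w^2)\,d\nu$. We claim that $\rho_{t_k}\to1$ in $L^1(\nu)$ whenever $\Phi(t_k)\to0$. It suffices to prove this along a subsequence.

The function
$$\Theta(s)=\int_0^s\min\Big\{\sqrt{b(r)/a(r)},\,e^{-r}\Big\}dr$$
is bounded and strictly increasing, and $\int|\nabla\Theta(\sigma_{t_k})|^2d\nu\le\Phi(t_k)$. The density of $\nu$ is bounded below on compact sets. By the Poincaré inequality on each $\Omega_n$, a subsequence of $\Theta(\sigma_{t_k})$ converges a.e. to a constant. Hence $\sigma_{t_k}$ converges a.e. to a constant $s\in[0,\infty]$, and Fatou's lemma gives $s\le1$.

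Along a further subsequence, $w_{t_k}\to0$ a.e. Since $a$ is increasing,
$$\rho_{t_k}=\sigma_{t_k}+\sqrt{a(\sigma_{t_k})}\,w_{t_k}\to s\quad\text{a.e.}$$
The entropy bound makes these densities uniformly integrable. So they converge in $L^1(\nu)$ and $s=1$, which proves the claim.

Consequently, for each $r>0$, the function $\Phi$ is bounded away from zero on $\{t:\|q_t-\nu\|_{TV}>r\}$. Since $\Phi$ is integrable, assertion 2 follows.

Finally, choose $t_k\in[k,k+1]$ with $\Phi(t_k)\to0$. For $t\in[k,k+1]$ and a test function $\zeta$,
$$\Big|\int\zeta\,d(q_t-q_{t_k})\Big|\le\|\nabla\zeta\|_\infty\Big(\int_k^{k+1}\!\!\int|\nabla u|^2dq_s\,ds\Big)^{1/2}\to0.$$
This proves assertion 3. ∎

### A.5 Proof of Theorem 3

Write $\pi=\mathcal N(0,A^{-1})$, $q=\mathcal N(0,\Sigma)$, $B=\sum_iW_iE_i$ and $\Gamma=(A-B)^{-1}$. The ordinary gradient dynamics are
$$\dot\Sigma=-(B\Sigma+\Sigma B),\qquad\dot B=\mathcal M(\Sigma-\Gamma),\qquad\mathcal M(Z)=\frac\gamma2\sum_iE_i\operatorname{tr}(E_iZ).\tag{19}$$
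By the spectral theorem, every self-adjoint positive definite operator $\mathcal M$ on symmetric matrices arises from some basis. We will choose $A$ and $\mathcal M$ so that (19) has a rigidly rotating solution.

**The rotation.** Let
$$K=\frac1{\sqrt3}\begin{pmatrix}0&1&1&1\\-1&0&1&-1\\-1&-1&0&1\\-1&1&-1&0\end{pmatrix},\qquad K^\top=-K,\quad K^2=-\mathrm{Id}.$$
The symmetric matrices split orthogonally into the spaces $\mathcal S_+$ and $\mathcal S_-$ of matrices that commute and anticommute with $K$. The projections are $Z_\pm=(Z\mp KZK)/2$. Left multiplication by $K$ makes $\mathcal S_-$ a complex Hilbert space, on which conjugation by $e^{sK}$ is multiplication by $e^{2is}$.

For $\vartheta>0$, set
$$\Sigma=\operatorname{diag}(s_1,\dots,s_4)=\mathrm{Id}+\vartheta\Sigma_1,\qquad\Sigma_1=\operatorname{diag}(0,1,2,3),\qquad C_{jk}=K_{jk}\frac{s_j-s_k}{s_j+s_k}.$$
Then $C$ is symmetric, $C\Sigma+\Sigma C=[\Sigma,K]$ and $\operatorname{tr}(C\Sigma)=0$. At $\vartheta=1$, summing over the six pairs $j<k$ gives
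$$3^{3/2}\operatorname{tr}(CK\Sigma K)=2\Big(-\frac13+1-\frac35-\frac35+\frac23-\frac17\Big)=-\frac2{105}.$$
This trace is a rational function of $\vartheta$. Hence $\operatorname{tr}(C\Sigma_+)\ne0$ for all sufficiently small $\vartheta>0$.

**The target.** Let $\Gamma$ maximize $\log\det\Gamma$ over
$$\{\Gamma\succ0:\ \Gamma_+=\Sigma_+,\ \operatorname{tr}(C\Gamma)=0\}.$$
This set contains $\Sigma$ and has constant trace, so the maximum is attained. The Lagrange condition is
$$\Gamma^{-1}=A-\omega C\qquad\text{for some }A\in\mathcal S_+,\ \omega\in\mathbb R.$$
If $\omega=0$, then $\Gamma=\Sigma_+$, contradicting $\operatorname{tr}(C\Sigma_+)\ne0$. So $\omega\ne0$. Put $B=\omega C$.

As $\vartheta\to0$, we have $\operatorname{tr}\Gamma\to4$ and $\det\Gamma\ge\det\Sigma\to1$. The AM-GM inequality forces $\Gamma\to\mathrm{Id}$, and therefore $\omega C_-=-(\Gamma^{-1})_-\to0$. Now $C=\frac\vartheta2[\Sigma_1,K]+O(\vartheta^2)$ with $0\ne[\Sigma_1,K]\in\mathcal S_-$. It follows that $\omega\vartheta\to0$, $B\to0$ and $A\to\mathrm{Id}$. In particular, $A$ is positive definite for small $\vartheta$.

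**The features.** Put $Z_1=\Sigma-\Gamma$ and $Z_2=\omega[K,B]=2\omega KB_-$. Both lie in $\mathcal S_-$. The imaginary part of their Hermitian product vanishes, because
$$\operatorname{tr}(KZ_2Z_1)=-2\omega\operatorname{tr}\big(B(\Sigma-\Gamma)\big)=0.$$
Also, $\operatorname{tr}([K,B]\Gamma)=-\operatorname{tr}([K,\Gamma^{-1}]\Gamma)=0$. So the real part is
$$\operatorname{tr}(Z_2Z_1)=\omega\operatorname{tr}\big(B[\Sigma,K]\big)=2\operatorname{tr}(B\Sigma B)>0.$$
With the Hermitian product linear in its second argument, define on $\mathcal S_-$
$$\mathcal M(Z)=\frac{\langle Z_2,Z\rangle}{\langle Z_2,Z_1\rangle}Z_2+Z-\frac{\langle Z_1,Z\rangle}{\langle Z_1,Z_1\rangle}Z_1,$$
and let $\mathcal M$ be the identity on $\mathcal S_+$. This operator is self-adjoint and positive definite. It maps $Z_1$ to $Z_2$ and commutes with conjugation by $e^{sK}$. Therefore
$$\Sigma_t=e^{\omega tK}\Sigma e^{-\omega tK},\qquad B_t=e^{\omega tK}Be^{-\omega tK}$$
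is a periodic solution of (19). The rotation preserves $\pi$, so $KL(q_t,\pi)$ is constant. It is positive because $\Sigma\notin\mathcal S_+$, whereas $A^{-1}\in\mathcal S_+$.

**The natural gradient.** With this preconditioning, the second equation of (19) becomes $\dot\Gamma=\gamma(\Sigma-\Gamma)$. Let $H=KL(q,\pi)$ and
$$R=\operatorname{tr}(B\Gamma B)=\operatorname{tr}(A^2\Gamma)-2\operatorname{tr}A+\operatorname{tr}\Gamma^{-1}.$$
Then
$$\dot H=\operatorname{tr}B-\operatorname{tr}(AB\Sigma),\qquad \dot R=\gamma\operatorname{tr}\big((AB+BA-B^2)(\Sigma-\Gamma)\big).$$
Using $\operatorname{tr}(AB\Gamma)=\operatorname{tr}B+R$, we obtain
$$\frac d{dt}\Big(2H+\frac R\gamma\Big)=-\operatorname{tr}\big(B(\Sigma+\Gamma)B\big).$$
The sublevel sets of $2H+R/\gamma$ are compact sets of positive definite pairs $(\Sigma,\Gamma)$. On an invariant set where the derivative vanishes, $B=0$. Then $\Gamma=A^{-1}$ is constant, which forces $\Sigma=\Gamma$. LaSalle's invariance principle gives $\Sigma_t\to A^{-1}$. ∎
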